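\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{mathtools}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\Pay}{Pay}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Pro}{\mathcal{P}}
\newcommand{\Info}{\mathcal{I}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Dominant truthfulness against batch strategies:\\ tight bounds for two agents}
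\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{frongillo2026joint} proved that no joint-task deviation beats truthful reporting in the DMI mechanism when peers apply one fixed rule to each task separately, and that this fails for unrestricted peers.
We determine how many tasks a peer can be allowed to consider at once.
Two agents answer the same $m$ batches of $k$ i.i.d.\ tasks with $C$ possible answers, and each applies one arbitrary joint-task strategy independently to every batch.
A nontrivial detail-free mechanism that is dominantly truthful among these strategies exists if and only if $m \geq 2C^k$.
If each agent sees each batch in a private random order, the threshold is instead exactly $2\binom{C}{k \bmod C}$, so two batches suffice whenever $C$ divides $k$.
In both cases, the matching mechanism keeps truthful reporting optimal among all joint-task deviations against such a peer.
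With private orders, strict incentives (at nonsingular priors, against a truthful peer, and up to relabeling) take $\Theta\bigl(\max\{C, \binom{C}{k \bmod C}\}\bigr)$ batches.
\end{abstract}

\section{Introduction} \label{sec:intro}

A multi-task peer prediction mechanism has no answer key, so it rewards an agent by comparing their reports on several tasks with those of a peer.
The Determinant Mutual Information (DMI) mechanism of \citet{kong2020dominantly,kong2024dominantly} is \emph{detail-free}: it does so without knowing the prior.
Given $2C$ tasks with $C$ possible answers each, it makes truthful reporting dominant among \emph{consistent} strategies, which pass every signal independently through one fixed channel.
No nontrivial mechanism does this with fewer tasks, as shown by \citet{aznag2026sample} for $C = 2$ and by \citet{kong2026limits} in general.

\citet{frongillo2026joint} studied DMI under \emph{joint-task} strategies, where each report may depend on all of the agent's signals.
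His guarantee is one-sided.
An agent gains nothing from such a strategy if the peer is consistent, but may gain if the peer also acts jointly.
The peer in his counterexample only needs to coordinate two tasks at a time, reporting $(H,L)$ on each pair.
It is then natural to ask how far the hypothesis on the peer can be relaxed if we are free to change the mechanism.

We answer this question for work that arrives in batches, such as weekly grading assignments or pages of items to label.
There are $m$ batches of $k$ tasks.
A \emph{batch strategy} is an arbitrary joint-task strategy on $k$ tasks, applied independently to each batch; grading each batch on a curve is an example.
The case $k = 1$ gives the consistent strategies, and the case $m = 1$ gives all joint-task strategies.
Call a mechanism \emph{nontrivial} if, under some prior and against a truthful peer, truthful reporting earns more than always giving the first answer.
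For two agents answering the same batches of i.i.d.\ tasks, we prove the following about detail-free mechanisms that are dominantly truthful among batch strategies.
\begin{itemize}
\item If the agents see the tasks in a common order, as in \citet{frongillo2026joint}, a nontrivial mechanism exists if and only if $m \geq 2C^k$ (Theorem~\ref{thm:common}).
With $T$ tasks in total, the batch size can therefore be at most logarithmic in $T$.
\item If each agent sees each batch in a private random order, a nontrivial mechanism exists if and only if $m \geq 2b$, where $b := \binom{C}{k \bmod C}$ (Theorem~\ref{thm:private}).
Thus shuffling a single batch never restores dominance, while two shuffled batches do exactly when $C$ divides $k$.
\item With private orders, suppose we also want every batch strategy other than a relabeling to be strictly worse against a truthful peer at every nonsingular prior.
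Then $\max\{2b, C\}$ batches are necessary and $2b + 2\max\{b, C\} + 1$ suffice (Theorem~\ref{thm:strict}).
For binary questions, nine batches suffice for every $k$.
\end{itemize}
The second threshold is periodic in the batch size.
On a five-point scale, the two thresholds are as follows.
\[
\begin{array}{l|cccccc}
\text{batch size } k & 1 & 2 & 3 & 4 & 5 & 6\\ \hline
\text{common order} & 10 & 50 & 250 & 1250 & 6250 & 31250\\
\text{private order} & 10 & 20 & 20 & 10 & 2 & 10
\end{array}
\]

The closest lower bound is that of \citet{kong2026limits}, which is the case $k = 1$.
She proves that a nonzero polynomial on $N \times N$ joint distributions has degree at least $2N$ if it vanishes at independence and obeys the data processing inequality at \emph{every} joint distribution.
We cannot simply take $N = C^k$ in her theorem.
Independent tasks give the inequality only where the agent's marginal is a product distribution, a family of dimension $C - 1$ in a simplex of dimension $C^k - 1$, and the row splitting in her proof leaves this family.
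In \S~\ref{sec:common} we get around this by expanding the payment about an uninformative peer and then letting the agent's signal become deterministic.
In that limit the product constraint disappears.
We then use her idea of forcing a double zero at an empty row, which we extend from rows to orbits of a permutation group.
In \S~\ref{sec:private} we count these orbits with Young's rule and match the count with a signed version of DMI, whose analysis adapts the sign argument of \citet{frongillo2026joint}.
Strict incentives are treated in \S~\ref{sec:strict}.

Private random orders are a standard device; \citet{kong2020dominantly} invokes them to motivate the consistency assumption.
\citet{shnayder2016informed} and \citet{zhang2023multitask} also go beyond consistent strategies.
Their guarantees concern the truthful equilibrium and its payoff, under knowledge of or conditions on the prior, whereas we ask for dominance at every prior.

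\section{Setting} \label{sec:setting}

We use the model of \citet{frongillo2026joint} with two agents, $i$ and $j$, and with the tasks grouped into batches.

\subsection{Tasks, batches, and strategies}

Signals and reports lie in $\C = \{1, \ldots, C\}$, where $C \geq 2$.
Both agents answer the same $T = mk$ tasks, divided into the same $m$ batches of size $k$.
An agent's signals or reports on one batch form an element of $X := \C^k$.
We write $o := (1, \ldots, 1) \in X$.
In $\reals^X$, we write $e_x$ for the standard basis vectors, $\ones$ for the all-ones vector, and $u$ for the uniform distribution.
Row $x$ of a matrix $W$ is denoted $W_x$.

\begin{assumption}[Independent tasks]
The pairs of signals on the $T$ tasks are i.i.d.\ with some joint distribution $U \in \reals^{C \times C}$, the \emph{prior}.
\end{assumption}

The signals on one batch thus have joint distribution $U^{\otimes k} \in \reals^{X \times X}$.

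\begin{definition}[Strategies]
A \emph{joint-task strategy} maps each signal vector in $X^m$ to a distribution over report vectors in $X^m$.
A \emph{batch strategy} is given by a row-stochastic matrix $A \in \reals^{X \times X}$: independently for each batch, an agent who sees $x$ draws their reports from $A_x$.
The \emph{truthful} strategy is $A = I$.
\end{definition}

We consider two ways to present the tasks, each described by a group $G$ acting on $X$ by permuting positions.
In the \emph{common order} model, $G$ is trivial.
In the \emph{private order} model, $G = \mathfrak{S}_k$: each agent sees each batch under a fresh, hidden, uniformly random permutation, which is undone before payments are computed.

\begin{definition}[Admissible strategy]
A matrix $Y \in \reals^{X \times X}$ is \emph{invariant} if $Y_{gx, gy} = Y_{x,y}$ for all $g \in G$ and $x, y \in X$.
A batch strategy is \emph{admissible} if it is invariant.
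\end{definition}

Shuffling replaces a batch strategy by its average over $G$, which is admissible, and it leaves admissible strategies unchanged.
We therefore consider only admissible batch strategies.
Note that $U^{\otimes k}$ is invariant, and that invariant matrices are closed under products and transposes.

\subsection{Mechanisms}

A \emph{mechanism} is a function $f : X^m \times X^m \to \reals$, not depending on $U$.
On reports $x$ from agent $i$ and $y$ from agent $j$, it pays them $f(x,y)$ and $f(y,x)$, respectively.\footnote{Our lower bounds also cover randomized payments, including those that depend on the private orders. The reports of an admissible strategy are independent of these orders, so we may average over them.}
Let $\Pay_U(A,B)$ be the expected payment to $i$ when $i$ plays $A$ and $j$ plays $B$.

\begin{definition}[Dominance] \label{def:dominant}
A mechanism is \emph{dominantly truthful} if $\Pay_U(A,B) \leq \Pay_U(I,B)$ for all priors $U$ and all admissible $A, B$.
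It is \emph{nontrivial} if $\Pay_U(\ones e_o^\top, I) < \Pay_U(I,I)$ for some $U$.
It is \emph{strict} if $\Pay_U(A,I) < \Pay_U(I,I)$ whenever $\det U \neq 0$ and $A$ is admissible but not a permutation matrix.
\end{definition}

Here $\ones e_o^\top$ is the strategy that answers $1$ on every task, so strict mechanisms are nontrivial.

The pairs of reports on the $m$ batches are i.i.d.\ with distribution $A^\top U^{\otimes k} B$.
Hence
\[
\Pay_U(A,B) = p\bigl(A^\top U^{\otimes k} B\bigr)~, \qquad\text{where}\qquad
p(W) := \sum_{x, y \in X^m} f(x,y) \prod_{\ell=1}^m W_{x_\ell, y_\ell}
\]
is a homogeneous polynomial of degree $m$.
Conversely, every polynomial in $W$ of degree at most $m$ is the expected payment of a mechanism: estimate each monomial by a product of indicators on distinct batches.
This correspondence is standard \citep{aznag2026sample,kong2026limits}.

\section{Common order} \label{sec:common}

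With a common order, we can treat each batch as one question with $C^k$ answers and run DMI.
This ignores the independence of the tasks within a batch, yet it uses the fewest batches possible.

\begin{theorem} \label{thm:common}
In the common order model with two agents, a nontrivial dominantly truthful mechanism exists if and only if $m \geq 2C^k$.
For such $m$ there is a strict mechanism under which, for every prior and every batch strategy of the peer, truthful reporting is optimal among all joint-task strategies.
\end{theorem}

Since batch strategies are joint-task strategies, we obtain the limit of the guarantee of \citet{frongillo2026joint}.

\begin{corollary}
Let $k$ divide $T$, and let two agents see $T$ tasks in a common order.
Some nontrivial mechanism makes truthful reporting a best response among all joint-task strategies, for every prior and against every batch strategy of batch size $k$, if and only if $T \geq 2kC^k$.
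\end{corollary}

The next two subsections develop the tools for the two directions.
They apply to both choices of $G$, and we will use them again in \S~\ref{sec:private}.

\subsection{Determinant mechanisms}

\begin{definition}[Encoding]
An \emph{encoding} of dimension $D$ is a map $\phi : X \to \{0, \pm e_1, \ldots, \pm e_D\} \subset \reals^D$ that takes each of the values $e_1, \ldots, e_D$ and has the following property.
If $\Phi \in \reals^{X \times D}$ is the matrix with rows $\phi(x)$, then for every invariant $Y$ there is a matrix $\hat Y \in \reals^{D \times D}$ with $Y\Phi = \Phi \hat Y$.
\end{definition}

Given an encoding and $m \geq 2D$, the \emph{determinant mechanism} pays $f(x,y) := \chi(x)\chi(y)$, where
\[
\chi(x) := \det\bigl[\phi(x_1), \ldots, \phi(x_D)\bigr] \cdot \det\bigl[\phi(x_{D+1}), \ldots, \phi(x_{2D})\bigr] \in \{0, \pm 1\}~.
\]
Equivalently, it pays $\det M_1 \cdot \det M_2$, where $M_1$ and $M_2$ sum $\phi(x_\ell)\phi(y_\ell)^\top$ over the first and second $D$ batches.
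For $\phi(x) = e_x$ this is DMI on the alphabet $X$.

\begin{proposition} \label{prop:det}
In the determinant mechanism, for every prior $U$ and admissible peer strategy $B$, truthful reporting is optimal among all joint-task strategies.
Moreover, for admissible $A$ and $B$,
\begin{equation} \label{eq:det-pay}
\Pay_U(A,B) = (D!)^2 \, (\det \hat A)^2 \, \det\bigl(\Phi^\top U^{\otimes k} \Phi\bigr)^2 \, (\det \hat B)^2~,
\end{equation}
and $\det(\Phi^\top U^{\otimes k} \Phi) \neq 0$ whenever $\det U \neq 0$.
\end{proposition}

\begin{proof}
The unscored batches are independent of the rest, so assume $m = 2D$.
Let $Y := U^{\otimes k} B$.
The probability that $i$ sees $s \in X^m$ and $j$ reports $y \in X^m$ is $\prod_\ell Y_{s_\ell, y_\ell}$.
By multilinearity of the determinant and $Y\Phi = \Phi\hat Y$, for any report $x \in X^m$ we have
\[
\sum_{y \in X^m} f(x,y) \prod_{\ell} Y_{s_\ell, y_\ell} = \chi(x)\,\chi(s)\,(\det \hat Y)^2~.
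\]
As $\chi$ takes values in $\{0, \pm 1\}$, this is maximized by $x = s$, which proves the first claim.

Expanding the determinants in $f$ by the Leibniz formula gives $p(W) = (D!)^2 \det(\Phi^\top W \Phi)^2$.
Substituting $A\Phi = \Phi\hat A$ and $B\Phi = \Phi\hat B$ yields eq.~\eqref{eq:det-pay}.
Finally, $\Phi$ has full column rank.
If $Y = U^{\otimes k}$ is invertible then $\Phi\hat Y = Y\Phi$ has full column rank too, so $\hat Y$ is invertible, and so is $\Phi^\top Y \Phi = \Phi^\top\Phi\,\hat Y$.
\end{proof}

\subsection{Local expansion} \label{sec:local}

Fix a nontrivial dominantly truthful mechanism.
Subtracting $f((o, \ldots, o), y)$ from $f(x,y)$ does not affect incentives, so we may assume that
\begin{equation} \label{eq:normal}
p(e_o z^\top) = 0 \qquad \text{for all } z \in \reals^X~.
\end{equation}
Let $\Pro$ be the set of product distributions $\pi^{\otimes k}$, for $\pi$ a distribution on $\C$, and let $\Pro^\circ$ be the dense subset with $\pi > 0$.
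Note that $e_o \in \Pro$.

Suppose $W \geq 0$ is invariant and has row sums $\mu = \pi^{\otimes k} \in \Pro^\circ$.
Then $W = U^{\otimes k}B$ for the prior $U = \diag(\pi)$ and the admissible strategy $B = \diag(\mu)^{-1}W$.
For such $W$, dominance gives
\begin{equation} \label{eq:dpi}
p(A^\top W) \leq p(W) \qquad \text{for all admissible } A~.
\end{equation}
Taking $A = \ones e_o^\top$ and using eq.~\eqref{eq:normal}, we also get $p(W) \geq 0$.

Let $\V$ be the vector space of invariant matrices with zero row sums.
For $w \in \reals^X$ and $V \in \V$, expand
\[
p(wu^\top + V) = \sum_{n=0}^m p_n(w,V)~,
\]
where $p_n$ is homogeneous of degree $m - n$ in $w$ and of degree $n$ in $V$.
By nontriviality, $p(U^{\otimes k}) > 0$ for some $U$, and $U^{\otimes k}$ has the form $\mu u^\top + V$ with $(\mu, V) \in \Pro \times \V$.
So there is a least $d$ such that $p_d$ does not vanish identically on $\Pro \times \V$.
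Put $F := p_d$ and $F_o(V) := F(e_o, V)$.

The next lemma shows that $F_o$ obeys a data processing inequality on the whole space $\V$.
The reason is that when nearly all of the probability sits on $o$, a tiny change to what the agent reports at $o$ can restore a product marginal, whatever they do elsewhere.
For $\nu \in \Pro$, let $I^\nu$ be the identity matrix with row $o$ replaced by $\nu$.
It is admissible, because $G$ fixes $o$.
When $\nu_o > 0$ it is invertible, and $V \mapsto (I^\nu)^\top V$ is a bijection of $\V$.

\begin{lemma}[Leading term] \label{lem:leading}
The following hold.
\begin{enumerate}
\item[(a)] $F \geq 0$ on $\Pro \times \V$.
\item[(b)] If $A$ is admissible and $A_o = \nu \in \Pro$, then $F(\nu, A^\top V) \leq F_o(V)$ for all $V \in \V$.
\item[(c)] $F_o$ is not identically zero, and it vanishes on matrices in $\V$ supported on row $o$.
\end{enumerate}
\end{lemma}

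\begin{proof}
Let $\mu \in \Pro^\circ$ and $V \in \V$.
For small $\varepsilon > 0$, eq.~\eqref{eq:dpi} applies to $W = \mu u^\top + \varepsilon V$.
By the choice of $d$, we have $\varepsilon^{-d} p(W) \to F(\mu, V)$ as $\varepsilon \to 0$.
This gives (a) on $\Pro^\circ$, and hence on $\Pro$ by continuity.
Since $A^\top W = (A^\top\mu)u^\top + \varepsilon A^\top V$, it also gives
\begin{equation} \label{eq:dpi-F}
F(A^\top\mu, A^\top V) \leq F(\mu, V) \qquad \text{whenever $A$ is admissible and } A^\top\mu \in \Pro~.
\end{equation}

For (b), first suppose $\nu \in \Pro^\circ$.
For $\mu \in \Pro^\circ$, let $A(\mu)$ be $A$ with row $o$ replaced by
\[
\frac{1}{\mu_o}\Bigl(\nu - \sum_{x \neq o} \mu_x A_x\Bigr)~.
\]
This row sums to one, is fixed by $G$, and tends to $\nu > 0$ as $\mu \to e_o$.
So $A(\mu)$ is admissible for $\mu$ near $e_o$, and by construction $A(\mu)^\top\mu = \nu$.
Apply eq.~\eqref{eq:dpi-F} to $A(\mu)$ and let $\mu \to e_o$.
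For general $\nu \in \Pro$, replace row $o$ of $A$ by points of $\Pro^\circ$ tending to $\nu$.

For (c), suppose $F_o \equiv 0$.
Then (a) and (b) with $A = I^\nu$ give $F(\nu, \cdot) \equiv 0$ for all $\nu \in \Pro^\circ$, and hence for all $\nu \in \Pro$, contrary to the choice of $d$.
The last assertion follows from eq.~\eqref{eq:normal}.
\end{proof}

For an orbit $O$ of $G$ on $X$, let $\V_O$ consist of the matrices in $\V$ that are zero outside the rows in $O$.
Then $\V = \bigoplus_O \V_O$, and we write $V_O$ for the components of $V$.
Call $O$ \emph{rich} if every irreducible real representation of $G$ occurring in $\reals^X$ also occurs in $\reals^O$.
When $G$ is trivial, the orbits are the singletons and all of them are rich.
The following is our analogue of the zero-row theorem of \citet[Theorem~3.3]{kong2026limits}.

\begin{lemma}[Empty orbits] \label{lem:orbit}
If $O \neq \{o\}$ is a rich orbit, then $F_o(V) = 0$ whenever $V_O = 0$.
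Consequently, $d$ is at least twice the number of rich orbits other than $\{o\}$.
\end{lemma}

\begin{proof}
Let $A$ be admissible and agree with $I$ outside the rows in $O$.
Apply Lemma~\ref{lem:leading}(b) to $I + t(A - I)$, whose row $o$ is $e_o$, and differentiate at $t = 0$.
This gives
\[
\bigl\langle \nabla F_o(V),\, (A - I)^\top V \bigr\rangle \leq 0 \qquad \text{for all } V \in \V~.
\]
Now let $V_O = 0$ and $Z \in \V_O$, and use this inequality at $V + \varepsilon Z$.
We have $(A-I)^\top(V + \varepsilon Z) = \varepsilon (A-I)^\top Z$, so letting $\varepsilon \to 0$ from both sides gives $\langle \nabla F_o(V), (A-I)^\top Z \rangle = 0$.
If $A$ is chosen with uniform rows on $O$, we may perturb it by any small $L \in \V_O$.
Subtracting the two resulting equations, we find that
\begin{equation} \label{eq:orth}
\bigl\langle \nabla F_o(V),\, L^\top Z \bigr\rangle = 0 \qquad \text{whenever } V_O = 0 \text{ and } L, Z \in \V_O~.
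\end{equation}

We claim that every $Y \in \V$ with zero column sums is a sum of such products $L^\top Z$.
Decompose $\ones^\perp \subset \reals^X$ into mutually orthogonal irreducible subrepresentations $H_\alpha$.
By richness, each $H_\alpha$ has an injective $G$-equivariant linear map into $\reals^O$, which we may take to be an isometry by polar decomposition.
Extend it by zero on $H_\alpha^\perp$ to a matrix $L_\alpha \in \reals^{X \times X}$.
This matrix is invariant, is supported on the rows in $O$, and annihilates $\ones$, so $L_\alpha \in \V_O$.
The sum $\sum_\alpha L_\alpha^\top L_\alpha$ is the orthogonal projection onto $\ones^\perp$.
Hence $Y = \sum_\alpha L_\alpha^\top (L_\alpha Y)$ with $L_\alpha Y \in \V_O$, as claimed.

Given $V$ with $V_O = 0$, take $Y := V - e_o\ones^\top V$.
Then $Y \in \V$ has zero column sums, and $Y_O = 0$.
By eq.~\eqref{eq:orth}, $F_o(V - tY)$ is constant in $t$.
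At $t = 1$ it equals $F_o(e_o\ones^\top V)$, which is zero by Lemma~\ref{lem:leading}(c).
Thus $F_o(V) = 0$.

Since $F_o \geq 0$, its gradient also vanishes on the subspace $\{V_O = 0\}$.
So in coordinates adapted to $\V = \bigoplus_O \V_O$, every monomial of $F_o$ has degree at least two in the coordinates of $\V_O$.
Distinct orbits have disjoint sets of coordinates and $F_o \not\equiv 0$, so the bound on $d$ follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:common}}

Let $G$ be trivial and $N := C^k$.
For a nontrivial dominantly truthful mechanism, Lemma~\ref{lem:orbit} gives $d \geq 2N - 2$.
The remaining two batches come from the dependence of $F$ on the marginal.

\begin{lemma} \label{lem:two-more}
In the common order model, $m - d \geq 2$.
\end{lemma}

\begin{proof}
We first show that $F_o(Z) = 0$ whenever the rows of $Z \in \V$ other than $Z_o$ are linearly dependent.
Say $Z_x = \sum_{y \notin \{o,x\}} c_y Z_y$ with $x \neq o$.
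Obtain $V$ from $Z$ by adding row $x$ to row $o$ and then setting row $x$ to zero.
By Lemma~\ref{lem:orbit}, $F_o(V) = 0$.
By Lemma~\ref{lem:leading}(a,b), $F_o(A^\top V) = 0$ for all stochastic $A$ with $A_o = e_o$.
This is a polynomial identity in $A$, so it holds for all real $A$ with unit row sums and $A_o = e_o$.
Choosing $A_x = e_x$, and $A_y = e_y + c_y(e_x - e_o)$ for $y \notin \{o,x\}$, gives $A^\top V = Z$.

Now let $\mu(t) := (1-t, t, 0, \ldots, 0)^{\otimes k}$.
Its entries include $t^n(1-t)^{k-n}$ for each $0 \leq n \leq k$, so they span the polynomials of degree at most $k$.
Hence there is $z \in \reals^X$ for which $\langle z, \mu(t) \rangle$ has $k$ simple roots in $(0,1)$.
There is also a matrix $V \in \V$ of rank $N - 1$ whose left kernel is spanned by $z$.
Under small perturbations of $V$ within $\V$, the left kernel moves continuously and the simple roots persist.
As $F_o$ is a nonzero nonnegative polynomial, we may therefore assume $F_o(V) > 0$.

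Let $t$ be one of the roots and put $\nu := \mu(t)$.
Since $\nu_o > 0$, we can write $V = (I^\nu)^\top Z$ with $Z \in \V$.
The nonzero vector $I^\nu z$ lies in the left kernel of $Z$, and its entry at $o$ is $\langle z, \nu \rangle = 0$.
So the rows of $Z$ other than $Z_o$ are dependent, and Lemma~\ref{lem:leading} gives $0 \leq F(\nu, V) \leq F_o(Z) = 0$.

The polynomial $t \mapsto F(\mu(t), V)$ is thus nonnegative on $[0,1]$, positive at $0$, and zero at $k$ interior points.
These zeros have even multiplicity, so its degree is at least $2k$.
Its degree is also at most $k(m-d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:common}]
Lemmas~\ref{lem:orbit} and~\ref{lem:two-more} give $m \geq d + 2 \geq 2N$.
Conversely, $\phi(x) = e_x$ is an encoding of dimension $N$ with $\hat Y = Y$, so Proposition~\ref{prop:det} applies when $m \geq 2N$.
By Hadamard's inequality, a stochastic matrix $A$ has $\lvert\det A\rvert < 1$ unless it is a permutation matrix.
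Strictness now follows from eq.~\eqref{eq:det-pay}.
\end{proof}

\section{Private order} \label{sec:private}

From now on $G = \mathfrak{S}_k$.
Write $k = qC + r$ with $0 \leq r < C$, and let $b := \binom{C}{r}$.

\begin{theorem} \label{thm:private}
In the private order model with two agents, a nontrivial dominantly truthful mechanism exists if and only if $m \geq 2b$.
For such $m$ there is a nontrivial mechanism under which, for every prior and every batch strategy of the peer, truthful reporting is optimal among all joint-task strategies.
\end{theorem}

For $k = 1$ the two models coincide and $b = C$, so this is Theorem~\ref{thm:common}.
We assume $k \geq 2$ in the rest of this section.

The orbits of $G$ on $X$ correspond to histograms of answers.
Both directions of the proof rest on the histograms that are as even as possible.
For $J \subseteq \C$ with $|J| = r$, let $O_J$ consist of the $x \in X$ in which each answer in $J$ occurs $q + 1$ times and each other answer occurs $q$ times.
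We call these $b$ orbits \emph{balanced}.

\subsection{The sign encoding}

Divide the $k$ positions into $q$ groups of size $C$ and a last, possibly empty, group of size $r$.
Index the coordinates of $\reals^b$ by the sets $J$.

\begin{definition}[Sign encoding] \label{def:sign}
If $x \in X$ repeats an answer within some group, let $\phi(x) := 0$.
Otherwise, let $J$ be the set of answers in the last group, let $g \in \mathfrak{S}_k$ be the permutation that sorts each group into increasing order, and let $\phi(x) := \sgn(g)\, e_J$.
\end{definition}

For an admissible $A$, let $\bar A_{J,K} := \sum_{y \in O_K} A_{x,y}$ for any $x \in O_J$.
By invariance this does not depend on the choice of $x$.
The rows of $\bar A$ sum to at most one.

\begin{lemma} \label{lem:sign}
The map $\phi$ is an encoding of dimension $b$.
For admissible $A$, we have $|\hat A_{J,K}| \leq \bar A_{J,K}$ for all $J, K$.
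\end{lemma}

\begin{proof}
Let $x^J \in O_J$ be the vector whose groups are strictly increasing and whose last group lists $J$, so that $\phi(x^J) = e_J$.
Call $v \in \reals^X$ \emph{alternating} if $v_{gx} = \sgn(g)\, v_x$ for every $g$ that permutes positions within groups.
An alternating vector vanishes at every $x$ with a repeat inside a group, so it is determined by its values at the vectors $x^J$.
The columns of $\Phi$ are alternating, and therefore form a basis of the alternating vectors.
An invariant matrix commutes with $G$, so it preserves this space.
Hence $\phi$ is an encoding.

Row $x^J$ of the equation $A\Phi = \Phi\hat A$ reads $\hat A_J = \sum_y A_{x^J, y}\,\phi(y)$.
The bound follows because $\phi(y) = \pm e_K$ only if $y \in O_K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:private}}

We use Young's rule together with the positivity criterion for Kostka numbers \citep[see][]{fulton1997young,sagan2001symmetric}, in the following form.
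The irreducible real representations of $\mathfrak{S}_k$ are indexed by the partitions $\lambda$ of $k$.
Let $O$ be an orbit whose histogram, sorted in decreasing order, is $h$.
Then $\lambda$ occurs in $\reals^O$ if and only if $\lambda$ \emph{dominates} $h$, meaning that $\lambda_1 + \cdots + \lambda_n \geq h_1 + \cdots + h_n$ for all $n$.

\begin{lemma} \label{lem:rich}
Every balanced orbit is rich.
\end{lemma}

\begin{proof}
Let $h^*$ be the sorted balanced histogram.
Domination is transitive, so it suffices to show that every sorted histogram $h = (h_1, \ldots, h_C)$ dominates $h^*$.
If $h_n \geq q + 1$, then each of the first $n$ entries of $h$ is at least the corresponding entry of $h^*$.
If $h_n \leq q$, then each later entry of $h$ is at most the corresponding entry of $h^*$.
As both histograms sum to $k$, the $n$th inequality holds in either case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:private}]
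Since $k, C \geq 2$, the orbit $\{o\}$ is not balanced.
Lemmas~\ref{lem:orbit} and~\ref{lem:rich} then give $m \geq d \geq 2b$ for any nontrivial dominantly truthful mechanism.
Conversely, for $m \geq 2b$ apply Proposition~\ref{prop:det} to the sign encoding.
Some group has at least two positions, so $\phi(o) = 0$ and always answering $1$ earns zero.
The truthful profile earns a positive amount whenever $\det U \neq 0$, so the mechanism is nontrivial.
\end{proof}

\begin{example}
Take $C = k = 2$ and call the answers $H$ and $L$.
The peer in the counterexample of \citet{frongillo2026joint} plays the batch strategy that always reports $(H,L)$.
With a common order, Theorem~\ref{thm:common} shows that it takes exactly $16$ tasks to withstand all strategies on pairs.
With private orders, four tasks suffice.
Here $\phi(H,L) = -\phi(L,H) = 1$ and $\phi(H,H) = \phi(L,L) = 0$, so the determinant mechanism is the original DMI mechanism with one block per batch.
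If the four tasks are instead shuffled as a single batch, Theorem~\ref{thm:private} rules out every nontrivial dominantly truthful mechanism.
\end{example}

\begin{remark}[Informed truthfulness]
Both determinant mechanisms are also informed-truthful among batch strategies.
Each row of $\hat A$ has norm at most one, so $\lvert\det\hat A\rvert \leq 1$, and by eq.~\eqref{eq:det-pay} no profile of batch strategies pays more than the truthful one.
If $A$ ignores the signals, then $\det\hat A = 0$.
For the common order this is because $A$ has rank one.
For the sign encoding, all rows of $A\Phi = \Phi\hat A$ are equal and row $o$ is zero, so $\hat A = 0$.
Uninformative profiles therefore pay zero, which is less than the truthful profile pays when $\det U \neq 0$.
\end{remark}

\section{Strict incentives} \label{sec:strict}

The mechanism of \S~\ref{sec:private} leaves an agent indifferent about what to report on an unbalanced batch.
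There are $\binom{k+C-1}{C-1}$ histograms, and one might expect strict incentives to require batches for each of them.
In fact the number of batches stays bounded as $k$ grows.

\begin{theorem} \label{thm:strict}
In the private order model with two agents, a strict dominantly truthful mechanism exists if $m \geq 2b + 2\max\{b, C\} + 1$, and only if $m \geq \max\{2b, C\}$.
\end{theorem}

The two bounds differ by a factor of less than four.
Here dominance is among batch strategies, as in Definition~\ref{def:dominant}; we make no claim about deviations that link several batches.
For $k = 1$ the result again follows from Theorem~\ref{thm:common}, so we assume $k \geq 2$.

\subsection{The mechanism}

For a joint distribution $W$ on $X \times X$ with row sums $w$, let
\[
\Info(W) := \sum_{x \,:\, w_x > 0} \frac{\|W_x\|_2^2}{w_x} \in [0,1]~.
\]
Up to a term depending only on the peer, this is the mutual information of the quadratic scoring rule.
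It is strictly monotone, but has no unbiased estimator from a fixed number of samples \citep{aznag2026sample}.
We will clear its denominators using the independence of the tasks, and use the determinant to offset the distortion this causes.

Let $\beta_J := \sum_{x \in O_J} w_x$ and $n := \max\{b, C\}$.
Since $b = 1$ when $r = 0$ and $b \geq C$ otherwise, we have $n/b \in \{1, C\}$.
Define the degree-$n$ polynomial
\[
c(w) := \prod_J \beta_J^{\,n/b}~.
\]
At $w = \pi^{\otimes k}$ each $\beta_J$ is a monomial in $\pi$, and by symmetry $c(w)$ is a positive multiple of $(\pi_1 \cdots \pi_C)^{kn/C}$.
As $kn/C \geq k$, each ratio $c(w)/w_x$ is a multiple of a monomial of degree $k(n-1)$ in $\pi$, and hence of a product of $n - 1$ entries of $w$.
So there are polynomials $\psi_x$ of degree $n - 1$ with $w_x\psi_x(w) = c(w)$ for all $w \in \Pro$.
Put
\[
g(W) := \sum_{x \in X} \|W_x\|_2^2\,\bigl(2c(w)\psi_x(w) - w_x\psi_x(w)^2\bigr)~.
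\]
For $w_x > 0$ we have $2c\psi_x - w_x\psi_x^2 = \bigl(c^2 - (c - w_x\psi_x)^2\bigr)/w_x$.
Therefore
\begin{equation} \label{eq:minorant}
g(W) \leq c(w)^2\,\Info(W)~, \qquad \text{with equality when } w \in \Pro~.
\end{equation}
With $\Phi$ from the sign encoding, our mechanism has expected payment
\begin{equation} \label{eq:strict-mech}
p(W) := \det(\Phi^\top W \Phi)^2 \,\Bigl(3 - \sum_J \beta_J + \frac{g(W)}{2C}\Bigr)~.
\end{equation}
This polynomial has degree at most $2b + 2n + 1$.

\begin{proposition} \label{prop:strict}
A mechanism with expected payment~\eqref{eq:strict-mech} is dominantly truthful and strict.
\end{proposition}

\begin{proof}
Let $A, B$ be admissible, $W := U^{\otimes k}B$, and $W' := A^\top W$.
Unprimed quantities refer to $W$ and primed ones to $W'$.
Put $\kappa := \det(\Phi^\top W\Phi)^2$, $\rho := \lvert\det\hat A\rvert \leq 1$, and
\[
h := 3 - \sum_J \beta_J + \frac{c^2\,\Info}{2C}~.
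\]
Both $h$ and $h'$ lie in $[2, 13/4]$.
The row sums of $W$ lie in $\Pro$, so eq.~\eqref{eq:minorant} gives $p(W) = \kappa h$ and $p(W') \leq \kappa\rho^2 h'$.
It remains to compare $\rho^2 h'$ with $h$.

Let $S$ and $R$ be agent $i$'s signals and reports on one batch, and let $Q_x := W_x/w_x$.
Then $\Info = \E\|Q_S\|_2^2$ and $\Info' = \E\|\E[Q_S \mid R]\|_2^2$, so
\begin{equation} \label{eq:variance}
\Info - \Info' = \E\,\bigl\|Q_S - \E[Q_S \mid R]\bigr\|_2^2 \geq 0~.
\end{equation}

If $\rho \leq 2/3$, then $\rho^2 h' \leq 13/9 < h$.
Suppose instead that $\rho > 2/3$, and put $\delta := 1 - \rho$.
Let each set $J$ independently choose a set $K$ with probability $\bar A_{J,K}$, making no choice with the remaining probability.
The choices form a bijection with probability equal to the permanent $\per\bar A$, and $\per\bar A \geq \rho$ by Lemma~\ref{lem:sign}.
Conditioning on the choices of all sets other than $J$ shows that $\bar A_{J,\tau(J)} \geq \rho$ for some $\tau(J)$.
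If two sets had the same image under $\tau$, we would have $\rho \leq \per\bar A \leq 1 - \rho^2$, which is false for $\rho > 2/3$.
So $\tau$ is a permutation, and $\beta'_{\tau(J)} \geq (1-\delta)\beta_J$ for every $J$.

The negative parts of the differences $\beta'_{\tau(J)} - \beta_J$ thus total at most $\delta$.
Let $\gamma$ be the total of their positive parts, so that $\sum_J \beta_J - \sum_J \beta'_J \leq \delta - \gamma$.
As a function of $\beta \in [0,1]^b$, the polynomial $c^2$ is symmetric and nondecreasing, with partial derivatives at most $2C$.
Hence $c'^2 - c^2 \leq 2C\gamma$, and
\[
c'^2\Info' - c^2\Info = (c'^2 - c^2)\,\Info' - c^2(\Info - \Info') \leq 2C\gamma - c^2(\Info - \Info')~.
\]
The terms in $\gamma$ cancel, leaving $h' \leq h + \delta - c^2(\Info - \Info')/(2C)$.
Using $h' \geq 2$, we conclude that
\[
\rho^2 h' \;\leq\; (1-\delta)h' \;\leq\; h' - 2\delta \;\leq\; h - \delta - \frac{c^2(\Info - \Info')}{2C} \;\leq\; h~.
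\]
This proves dominance.

Finally, let $B = I$ and $\det U \neq 0$.
Then $w > 0$ and $c > 0$, and $\kappa > 0$ by Proposition~\ref{prop:det}.
So $p(W') = p(W)$ requires $\rho > 2/3$ and $\Info' = \Info$.
The vectors $Q_x$ are distinct because $W$ is invertible, so by eq.~\eqref{eq:variance} the report $R$ determines $S$.
The rows of $A$ then have disjoint supports, and $A$ is a permutation matrix.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:strict}}

For the lower bound, we show that with fewer than $C$ batches an agent can confuse the constant batches at no cost.
Let $o_a := (a, \ldots, a)$ for $a \in \C$.
For $V \in \V$, let $v_a$ be row $o_a$ of $V$, and let $V^-$ denote the remaining rows.
The vectors $v_1, \ldots, v_C$ range independently over one and the same vector space, in which we fix coordinates.
Define
\[
P(\pi, v_1, \ldots, v_C, V^-) := p(\pi^{\otimes k}u^\top + V)~, \qquad \pi \in \reals^C~.
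\]
If each $\pi_a$ has weight $1/k$ and each coordinate of $V$ has weight one, then $P$ is homogeneous of weight $m$.
Write $\mu_a := \pi_a^k$, and write $\nabla_a$ for the gradient in $v_a$.

\begin{lemma} \label{lem:constant}
If a mechanism is dominantly truthful and $m < C$, then $P$ depends on $v_1, \ldots, v_C$ only through their sum.
\end{lemma}

\begin{proof}
Let $\pi > 0$ and let $V$ be small.
By homogeneity, eq.~\eqref{eq:dpi} applies to $\pi^{\otimes k}u^\top + V$ even if $\pi$ does not sum to one.
For $a \neq a'$ and small $\varepsilon > 0$, consider the admissible \emph{swap strategy} that changes $o_a$ to $o_{a'}$ with probability $\varepsilon/\mu_a$, changes $o_{a'}$ to $o_a$ with probability $\varepsilon/\mu_{a'}$, and is otherwise truthful.
It preserves $\pi^{\otimes k}$ and $V^-$, and it transfers $\varepsilon(v_a/\mu_a - v_{a'}/\mu_{a'})$ from $v_a$ to $v_{a'}$.
Differentiating eq.~\eqref{eq:dpi} at $\varepsilon = 0$ gives
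\[
\bigl\langle \nabla_a P - \nabla_{a'}P,\; v_a/\mu_a - v_{a'}/\mu_{a'} \bigr\rangle \geq 0~.
\]
At a point where the second vector is zero, we may perturb $v_a$ in any direction, so the first vector is zero as well.
We obtain the polynomial identity
\begin{equation} \label{eq:diagonal}
\nabla_a P = \nabla_{a'} P \qquad \text{when } v_a = \mu_a y \text{ and } v_{a'} = \mu_{a'} y~.
\end{equation}

We show that the conclusion holds for every polynomial $P$ that is homogeneous of weight $m < C$ and satisfies eq.~\eqref{eq:diagonal} for all $a \neq a'$.
Expand $P$ into monomials in $v_1, \ldots, v_C$, with coefficients that are polynomials in $(\pi, V^-)$.
The \emph{width} of a monomial is the number of indices $a$ for which it involves $v_a$.
We use induction on the largest width $s$ occurring in $P$, noting that $s \leq m < C$.
The case $s = 0$ is immediate.

Take a monomial of width $s \geq 1$ with coefficient $\alpha \neq 0$.
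Let $a$ be an index it involves, let $v_a^\eta$ be its factor in $v_a$ (for a multi-index $\eta$), and let $a'$ be an index it omits.
Let $\alpha'$ be the coefficient of the monomial obtained by replacing $v_a^\eta$ with $v_{a'}^\eta$.
In eq.~\eqref{eq:diagonal}, collect the terms that agree with our monomial outside $v_a$ and $v_{a'}$.
By maximality of $s$, none of them comes from a monomial involving both $v_a$ and $v_{a'}$.
Gradients of distinct nonconstant monomials are linearly independent, so
\[
\alpha\,\mu_a^{|\eta|-1} = \alpha'\,\mu_{a'}^{|\eta|-1}~.
\]
If $|\eta| \geq 2$, then $\pi_{a'}^k$ divides $\alpha$ for each of the $C - s$ omitted indices $a'$.
The term would then have weight at least $(C - s) + (s + 1) > m$, which is impossible.
So $|\eta| = 1$ and $\alpha = \alpha'$.

Thus each monomial of width $s$ in $P$ is a product of $s$ coordinates placed at distinct indices, and moving one coordinate to an omitted index preserves the coefficient.
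Since $s < C$, such moves connect all placements of the same coordinates.
Hence there is a polynomial of weight $m$, homogeneous of degree $s$ in $\sum_a v_a$ and with coefficients polynomial in $(\pi, V^-)$, that has the same width-$s$ terms as $P$.
It satisfies eq.~\eqref{eq:diagonal}, and subtracting it from $P$ lowers the largest width.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
Proposition~\ref{prop:strict} gives the upper bound.
Strict mechanisms are nontrivial, so $m \geq 2b$ by Theorem~\ref{thm:private}.
If $m < C$, take the nonsingular prior $U = I/C$ and a truthful peer.
A swap strategy with small $\varepsilon > 0$ preserves $\pi$, $V^-$, and $\sum_a v_a$, so by Lemma~\ref{lem:constant} it earns the truthful payment.
It is not a permutation matrix, so the mechanism is not strict.
\end{proof}

\begin{remark}[Scope]
The constructions extend to more agents by summing over peers, as in DMI.
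The lower bounds are proved only for two agents, and they use the assumption that the agents share whole batches.
If each batch had only one shared task, a batch strategy would act on the shared tasks as a consistent strategy, and DMI could score those tasks alone with $2C$ batches.
Finally, we have counted batches without regard to the size of the incentives: at a fixed prior, the expected payments in our constructions can be exponentially small in $k$, or smaller.
\end{remark}

\end{document}
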